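# Why Do Wrong Coarse Labels Teach Fine-grained Features?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong et al. (2024) proved that, on hierarchical multi-view data, a two-layer ReLU network trained with coarse labels fails on hard samples for any polynomial number of SGD steps. Their labels contain no errors. We determine how far this lower bound extends when each coarse label is flipped with probability $\rho$. For the same network and algorithm, the hard-sample error falls from $1-o(1)$ to $o(1)$ at a time that we compute up to a factor $1+o(1)$. Consequently, the lower bound survives exactly when $\rho$ is smaller than every inverse polynomial. Otherwise the ratio of rare-feature to common-feature response rises toward $1$ along a tanh curve. We also treat hierarchies of any constant depth, where one noisy binary label teaches every level in turn.

## 1 Introduction

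In the hierarchical multi-view model of Hong et al. (2024), each of two superclasses has one *common* feature and $k$ subclasses, and each subclass has one *rare* feature. An easy sample shows both kinds. A hard sample lacks the common feature and contains a trace of the opposite one. With coarse labels, the rare features grow $k$ times more slowly than the common ones, and the loss vanishes before they matter. Fine-grained labels remove this imbalance.

### 1.1 Goal of this paper

That explanation assumes perfectly clean labels. A natural way to strengthen it would be to allow a few errors, since worse labels should not rescue a failing learner.

> **Theoretical question.** How much label noise can the lower bound for coarse pretraining withstand, and for how long?

### 1.2 Main results and contributions

> **Theoretical results.**
> 1. The lower bound fails for every inverse-polynomial flip rate $\rho\le1/4$. It holds until an explicit time proportional to $k/(\rho(1-\rho))$, after which hard samples are classified correctly.
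> 2. In a hierarchy of depth $h$, the same binary labels teach levels $1,\dots,h$ in order. Each level has its own sharp threshold, and all features approach equal strength.

The first result holds inside the parameter range of Hong et al. The flips are independent of the input, so they carry no information about subclasses.

## 2 Related Work

### 2.1 Our setting compared to the literature

Multi-view data were introduced by Allen-Zhu and Li (2023). The hierarchical version and the learner used here are due to Hong et al. (2024). Several augmentations provably teach neglected features (Shen et al., 2022; Chidambaram et al., 2023; Zou et al., 2023). In particular, Oh and Yun (2024) show that CutMix equalizes features regardless of rarity. All of these methods alter the inputs. Pezeshki et al. (2021) and Puli et al. (2023) instead counter shortcuts by controlling the logits or margins.

The closest mechanism is that of Chidambaram and Ge (2024), who show that linear *minimizers* of the label-smoothing loss prefer low-variance features. We follow the *trajectory* of a ReLU network from random initialization and obtain matching upper and lower bounds on the learning time.

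### 2.2 Our analytic tools compared to the literature

Detector neurons and the thresholding role of the bias come from Hong et al. We prove the versions we need, because the force that we track is smaller than the error terms in their estimates. The expansion of multiplicative feature noise into a curvature-weighted ridge penalty appears in the analysis of dropout by Wager et al. (2013). Lemma E.1 is in the spirit of the peak-gain bounds of Boyd and Doyle (1987).

### 2.3 Relation to empirical results

Pirovano et al. (2025) find that fine labels do not always beat coarse ones. On the other hand, label smoothing can reduce transfer in deep networks (Kornblith et al., 2021). We report no experiments, and our claims concern the model.

## 3 Notations and Intuitions

### 3.1 Notations

Asymptotics are in the patch dimension $d$, and $L=\ln d$. For $\rho>0$, put
$$q=\rho(1-\rho),\qquad M=\ln\frac{1-\rho}{\rho}.$$

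### 3.2 Intuition: why errors help

Let $A$ and $B$ be the responses to a sample's common and rare features. Each feature occupies a random number of patches, with mean $s$ and variance about $s$. With noisy labels the best logit is the finite number $M$. Near it, the excess loss is about
$$\frac q2\Big[(A+B-M)^2+\frac{A^2+B^2}{s}\Big].$$
SGD quickly removes the first term, ending at $A\approx M$ and $B\approx M/k$. The second term then slowly moves the response toward $A=B$. Rarity affects the speed of this motion but not its destination. With clean labels, the curvature of the loss decays before the second term can act.

## 4 Problem Formulation

### 4.1 Data model

**Definition 4.1 (Features).** Fix a constant $h\ge1$. Each superclass $y\in\{+,-\}$ has a complete $k$-ary tree with levels $0,\dots,h$. We identify the nodes of both trees with orthonormal vectors in $\mathbb R^d$. The case $h=1$ is the model of Hong et al.

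**Definition 4.2 (Easy samples).** A sample has $P$ patches and belongs to a leaf, with path $v_0,\dots,v_h$ from the root. For $i=0,\dots,h$ in turn, each unused patch is assigned to $v_i$ independently, with probability $s/(\text{number of unused patches})$, capped at $1$. Such a patch equals $v_i+\zeta$. The remaining patches equal $\zeta$. The vectors $\zeta\sim\mathcal N(0,L^{-20}d^{-1}I)$ are independent.

**Definition 4.3 (Hard samples).** For a *level-$\ell$ hard sample*, $1\le\ell\le h$, make three changes.

- Replace the patches of $v_0,\dots,v_{\ell-1}$ by noise.
- Change a binomial number of noise patches, with mean $s^\dagger$, to $\alpha v'+\zeta$, where $v'$ is the opposite root.
- Change one noise patch to $\zeta^*\sim\mathcal N(0,\sigma_*^2I)$.

The relative strength of the distractor is $\varepsilon=\alpha s^\dagger/s$.

### 4.2 Learner and parameters

The network is
$$F_y(X)=\sum_{r=1}^m\sum_{p=1}^P(\langle w_{y,r},X_p\rangle+b_{y,r})_+ .$$
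Initially $w_{y,r}\sim\mathcal N(0,\sigma_0^2I)$ and $b_{y,r}=-\sigma_0\sqrt{(4+2c_0)L}$.

Each step uses $N$ fresh easy samples, equally many from each leaf. Their binary labels $\tilde y_n$ are flipped independently with probability $\rho$. The updates are
$$\Delta w_{y,r}=\frac{\eta}{NP}\sum_n\big(\mathbf 1\{\tilde y_n=y\}-\operatorname{softmax}_yF(X_n)\big)\sum_{p:\ (y,r)\text{ fires}}X_{n,p},\qquad \Delta b_{y,r}=-\frac{\|\Delta w_{y,r}\|}{L^5}.$$

We assume the following.

- $L^{15}\le s\le\operatorname{polylog}d$, $\ k\ge sL^5$, $\ k^h\le d^{0.4}$, and $\sqrt d\le P\le\operatorname{poly}(d)$.
- $c_0\in(0,0.1)$ is constant, $m=\Theta(d^{2+2c_0})$, and $1/\operatorname{poly}(d)\le\sigma_0,\eta\le d^{-3}$.
- $k^hd\le N\le\operatorname{poly}(d)$.
- $L^{-4}\le\alpha\le1$, $\ s^\dagger\to\infty$, $\ \varepsilon\le1-\Omega(1)$, and $\sigma_*\le L^{-7}$.

For $h=1$, these assumptions and all those of Hong et al. can hold together. For example, take their amplitude spread $\iota=0$, with $\alpha=L^{-4}$, $s^\dagger=L^3$ and $\eta=\sigma_0$.

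Finally, put
$$n_*=m\Pr\big[\mathcal N(0,1)\ge\sqrt{(4+2c_0)L}\big]=\Theta(d^{c_0}/\sqrt L),\qquad \lambda=\frac{\eta s^2n_*}{2P}\le d^{-3}.$$
For a node $v$ in tree $y$, the *response* $\operatorname{Resp}(v)$ is $s$ times the contribution of one noiseless patch $v$ to $F_y-F_{-y}$.

## 5 Theoretical Results and Proof Strategy

### 5.1 Main results

Each statement holds with probability $1-o(1)$ over training, simultaneously for all the indicated steps $T$. We start with the baseline, which for $h=1$ is essentially the lower bound of Hong et al.

**Theorem 5.1 (Negligible noise).** Let $\rho\le d^{-\omega(1)}$. For $1/\lambda\le T\le\operatorname{poly}(d)$, the error is $o(1)$ on easy samples and $1-o(1)$ on hard samples of every level.

**Theorem 5.2 (Noisy coarse labels).** Let $h=1$, $1/\operatorname{poly}(d)\le\rho\le1/4$ and $N\ge kd/\rho$. Fix any constants $K,\chi>0$, and put
$$\theta=\frac{\lambda qT}{sk},\qquad T^*=\frac{sk}{\lambda q}\operatorname{artanh}\varepsilon .$$
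For $T\ge1/\lambda$ with $\theta\le K$, the following hold.

1. The error on easy samples is $o(1)$.
2. The error on hard samples is $1-o(1)$ if $T\le(1-\chi)T^*$, and $o(1)$ if $T\ge(1+\chi)T^*$.
3. Once $T\ge L^2/(\lambda q)$, every common feature has response $\frac M2(1+e^{-2\theta})+o(M)$, and every rare feature has response $\frac M2(1-e^{-2\theta})+o(M)$. The rare-to-common ratio is $\tanh\theta+o(1)$.

Since $T^*$ is polynomial, **the lower bound holds for all polynomial training times and batch sizes if and only if $\rho\le d^{-\omega(1)}$**, among flip rates at most $1/4$.

**Theorem 5.3 (Any depth).** Let $1/\operatorname{poly}(d)\le\rho\le1/4$, $N\ge k^hd/\rho$ and $\sigma_0\le\eta/(dP)$. Fix $K,\chi>0$, and put
$$\theta_\ell=\frac{\lambda qT}{sk^\ell},\qquad E_\ell=e^{-(1+1/\ell)\theta_\ell}.$$
For $T\ge1/\lambda$ with $\theta_h\le K$, and for $1\le\ell\le h$, the following hold.

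1. If $k^{-1/2}\le\theta_\ell\le k^{1/2}$, every node $v$ at level $i$ satisfies
$$\frac{\operatorname{Resp}(v)}M=o(1)+\begin{cases}\dfrac{\ell+E_\ell}{\ell(\ell+1)},&i<\ell,\\[2mm]\dfrac{1-E_\ell}{\ell+1},&i=\ell,\\[2mm]0,&i>\ell.\end{cases}\tag{1}$$
2. Let $\alpha=1$ and let $\varepsilon\in(0,1)$ be constant. The error on level-$\ell$ hard samples is $1-o(1)$ for $\theta_\ell\le(1-\chi)\theta_\ell^*$ and $o(1)$ for $\theta_\ell\ge(1+\chi)\theta_\ell^*$, where
$$\theta_\ell^*=\frac{\ell}{\ell+1}\ln\frac{\ell+\varepsilon}{\ell(1-\varepsilon)}.$$

For large $\theta_h$, every response is therefore close to $M/(h+1)$, although a leaf feature is $k^h$ times rarer than a root.

*Remark.* Theorems 5.2 and 5.3 also hold for label smoothing, which replaces $\mathbf 1\{\tilde y_n=y\}$ by its mean. The proofs are unchanged.

### 5.2 Proof strategy: transfer of response down the tree

**Reduction.** SGD reduces to one number per feature (Appendices A–C).

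**Phase I.** The root grows until its response is about $M$ (Appendix D).

**Phase II.** The force on the root is now almost zero. Fluctuations in the patch counts then leave each other node with a force proportional to the gap between the root's response and its own (Appendix E).

The difficulty is that this force has relative size about $1/s\le L^{-15}$, while the bias rule perturbs each learning rate by a relative $L^{-5}$. A stability lemma shows that these perturbations do not separate nodes of the same level.

## 6 Discussion

*Q: Are noisy coarse labels much slower than fine labels?*

A: Hong et al. assume $\alpha s^\dagger=O(1/L)$, which gives $T^*=O(k/(\lambda qL))$. Their fine-grained theorem stops after $\Theta(k/\lambda)$ steps. For constant $\rho$, the coarse learner succeeds before then, although their stopping time need not be optimal.

*Q: Does this contradict their theorems?*

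A: No. It shows that their clean-label assumption is necessary. In this model, the number of labels alone does not determine which features are learned.

*Q: What is not covered?*

A: We use fresh samples and unit feature amplitudes. On a fixed training set, flipped labels can be memorized (Han et al., 2025). We follow training for any constant multiple of the slowest time scale, not indefinitely. Theorem 5.3 also needs an initialization smaller than one step, whereas Theorem 5.2 does not.

## 7 Conclusion

The lower bound for coarse pretraining extends to noisy labels up to the time $T^*$ and no further. Past that time, uninformative label errors give the network the rare features that fine-grained labels were introduced to teach.

# Appendix

## A Setup: The Force on a Feature

Put $\delta=L^{-5}$. In the noisy case put $U=qM/s$, and note that $1\le M=O(L)$. Implied constants may depend on $h$, $K$ and the constants in the assumptions.

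Let $s\nu_i$ be the number of level-$i$ patches, and write $\nu_i=1+\xi_i$. Each count has conditional mean $s$ given the earlier counts, so
$$\mathbb E\xi_i=0,\qquad \mathbb E\xi_i\xi_j=\frac{\mathbf 1\{i=j\}+O(\delta)}s.\tag{2}$$
We condition every sample on $|\xi_i|\le L/\sqrt s$ and $\|\zeta\|\le2L^{-10}$. This conditioning and the cap in Definition 4.2 change the moments, and the law of a polynomial run, by $d^{-\omega(1)}$. We omit such terms, since all our error bounds are at least inverse polynomial.

If $w$ is fixed before $\zeta$ is drawn, then, except with probability $d^{-\omega(1)}$,
$$|\langle w,\zeta\rangle|\le L^{-9}d^{-1/2}\|w\|.\tag{3}$$
We use (3) only polynomially many times.

Let $\phi(z)=1/(1+e^z)$ and $\psi=-\phi'=\phi(1-\phi)$. Then $\phi(M)=\rho$, $\psi(M)=q$, and $|\psi'|,|\psi''|\le\psi$. For responses $x^0,\dots,x^h$ along a path, define
$$z=\sum_i\nu_ix^i,\qquad \bar z=\sum_ix^i,\qquad D=\mathbb E\phi(z)-\rho,\qquad g_i=\mathbb E[\nu_i(\phi(z)-\rho)].$$

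**Lemma A.1.** Let $0\le x^i\le Y$, where $1\le Y=O(L)$.

(a) We have $\phi(z)=(1+O(\delta))\phi(\bar z)$. Every first partial derivative of $D$ or $g_i$ equals $-(1+O(\delta))\psi(\bar z)$. Moreover,
$$g_i=D-\frac{\psi(\bar z)}s\big(x^i+O(\delta Y)\big).$$

(b) Suppose $Y\le3M$. If $D=O(U)$, then $\bar z=M+O(M^2/s)$. Wherever the latter holds,
$$\partial_iD=-q\big(1+O(M^2/s)\big),\qquad g_i=D-\frac qsx^i+O(\delta U).$$

*Proof.* Put $\Xi=z-\bar z$, so $|\Xi|=O(L^2/\sqrt s)=O(\delta)$. The functions $\ln\phi$ and $\ln\psi$ are $1$-Lipschitz, which gives the first two claims. Next,
$$g_i-D=\mathbb E[\xi_i(\phi(z)-\phi(\bar z))]=-\psi(\bar z)\,\mathbb E[\xi_i\Xi(1+O(\delta))].$$
Now use (2) and $\mathbb E|\xi_i\Xi|=O(Y/s)$.

For (b), Taylor's theorem and (2) give
$$\mathbb E\phi(z)=\phi(\bar z)(1+O(M^2/s)),\qquad \mathbb E[\nu_i\psi(z)]=\psi(\bar z)(1+O(M^2/s)).$$
If $D=O(U)$, the first identity gives $\phi(\bar z)=\rho(1+O(M^2/s))$. This locates $\bar z$, because $\rho\le1/4$. The second identity and (a) give the rest. ∎

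## B Initialization Geometry

From now on, $r$ indexes neurons of either head. Call $r$ a *detector* of $v$ if initially $\langle w_r,v\rangle+b_r\ge-\sigma_0L^{-7}$. A detector is *strong* if this quantity is at least $\sigma_0L^{-7}$, and *marginal* otherwise.

**Lemma B.1.** With probability $1-o(1)$:

1. $\|w_r^{(0)}\|\le2\sigma_0\sqrt d$ and $|\langle w_r^{(0)},v\rangle|\le\sigma_0L$ for all $r,v$.
2. For each feature, each head has $(1\pm L^{-6})n_*$ strong detectors and at most $L^{-6}n_*$ marginal ones.
3. No neuron detects two features.

*Proof.* The first claim follows from Gaussian tail bounds. Moving a threshold of order $\sqrt L$ by $L^{-7}$ changes the Gaussian tail by a factor $1+O(L^{-6.5})$. Since $n_*=d^{\Omega(1)}$, Chernoff's bound gives the second claim. The third fails with probability $O(m\,d^{0.8}d^{-4-2c_0})=o(1)$. ∎

## C Poly-time Properties

**Lemma C.1 (Non-activation).** With probability $1-o(1)$, for polynomially many steps, a neuron fires on a training patch only if it detects that patch's feature. The same holds on noiseless patches and, with probability $1-o(1)$, on a fresh test sample. The exception is $\zeta^*$, which contributes $O(d^{-0.3})$ to each output.

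*Proof.* Fix detector sets satisfying parts 2 and 3 of Lemma B.1. Consider the *gated* process, in which each neuron is only allowed to see patches of the feature it detects.

For a detector of $v$, the part of $w_r^{(0)}$ orthogonal to $v$ is Gaussian, conditioned on detecting no other feature. That event has probability $1-O(d^{-1.6})$, and there are $O(d^{0.5})$ detectors. Removing this conditioning therefore costs $o(1)$ in total variation.

Now apply a rotation fixing $v$ to the initial weights of its detectors and to the noise in all its patches. This preserves the law and every gated activation, and it rotates the updates of those detectors. So each such update has a law invariant under rotations fixing $v$. Concentration on the sphere and a union bound give
$$|\langle\Delta w_r,v'\rangle|\le L^{-6}\|\Delta w_r\|$$
at all steps, for all features $v'\ne v$.

Suppose $r$ does not detect $v'$, and let $0\le\alpha'\le1$. Its preactivation on $\alpha'v'+\zeta$ is
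$$\big[\langle w_r^{(0)},\alpha'v'+\zeta\rangle+b_r^{(0)}\big]+\sum_{\text{past steps}}\big[\langle\Delta w_r,\alpha'v'+\zeta\rangle-\delta\|\Delta w_r\|\big].$$
By (3), the first bracket is at most $-\sigma_0L^{-7}+2\sigma_0L^{-9}<0$. Each summand is at most $(L^{-6}+2L^{-10}-\delta)\|\Delta w_r\|\le0$. Thus the gates never act, and the gated process is the real one.

For $\zeta^*$, the summands are again nonpositive with high probability, because $L\sigma_*<\delta$. The first brackets contribute at most $m\sigma_0\sqrt d=O(d^{-0.3})$ in total. ∎

We may now study one tree $y$ at a time. Call its detectors in head $y$ *own*, and those in head $-y$ *rival*. Set
$$\bar\Lambda=k^{h-1}L^2,\qquad \omega=\frac{\bar\Lambda d^{-0.49}}{sn_*},\qquad \gamma=\bar\Lambda d^{-0.48}\le\frac{d^{-0.07}}k.$$
Both $\eta$ and $\sigma_0L$ are much smaller than $\omega$. For a detector $r$ of $v$, let $\mu_r=\langle w_r,v\rangle+b_r$. Define
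$$x_v=s\sum_{r\text{ own strong}}(\mu_r-\mu_r^{(0)})+s\sum_{\text{other detectors}}\pm(\mu_r-\omega)_+,$$
with sign $+$ for own detectors and $-$ for rivals. Initially $x_v=0$.

For a leaf $a$, let $D_a$ and $\bar z_a$ be the quantities of Appendix A along its path. For $v$ at level $i$, let $\pi_v=k^{-i}$. Let $g_v$ and $\Phi_v$ be the averages of $g_i$ and of $\rho+\phi(\bar z_a)$ over the leaves below $v$. Finally, let
$$\Lambda_v(t)=\lambda\pi_v\sum_{t'<t}\big(|g_v|+\gamma\Phi_v\big).$$
Call a time *regular* if, for every $v$,
$$d^{-0.45}\Lambda_v\le x_v=O(L)\qquad\text{and}\qquad\Lambda_v\le\bar\Lambda.$$

**Lemma C.2 (Reduction).** With probability $1-o(1)$, the following hold at every polynomial time $t$ such that $0,\dots,t$ are regular.

(a) A patch $\alpha'v+\zeta$, with $0\le\alpha'\le1$ and $\zeta$ fresh or zero, contributes
$$\frac1s\Big(\alpha'x_v+O\big(\gamma+(1-\alpha')\delta\Lambda_v\big)\Big)$$
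to $F_y-F_{-y}$. In particular, $\operatorname{Resp}(v)=x_v+O(\gamma)$.

(b) $\Delta x_v=\lambda\pi_v\big(\kappa_vg_v+O(\gamma\Phi_v)\big)$, where $1-O(\delta)\le\kappa_v\le3$.

(c) $\kappa_v=1+O(\delta)$ if $g_v\ge L\gamma\Phi_v$ at all times up to $t$, or if $\sigma_0\le\eta/(dP)$.

*Proof.* We maintain three facts by induction.

- Every detector of $v$ has $\sum_{t'<t}\|\Delta w_r\|=O(\Lambda_v/(sn_*))$.
- The own strong detectors of $v$ share a value $u=\mu_r-\mu_r^{(0)}$.
- Every own marginal detector has $(\mu_r-\omega)_+\le u_+$.

*Firing.* By (3),
$$|\langle w_r,\zeta\rangle|\le2\sigma_0L^{-9}+O\Big(\frac{d^{-1/2}\Lambda_v}{sn_*}\Big)<\frac\omega2.$$
So a detector with $\mu_r\ge\omega/2$ fires on every $v$-patch. Also $x_v\le2sn_*u_+$, so regularity gives $u\ge d^{-0.45}\Lambda_v/(2sn_*)$. Hence the own strong detectors fire on every $v$-patch too.

*Outputs.* A detector's activation is $(\alpha'\mu_r+(1-\alpha')b_r+\langle w_r,\zeta\rangle)_+$. With its sign, this differs from $\alpha'$ times its term in $x_v/s$ by $O(\omega+(1-\alpha')|b_r|)$. Since $|b_r|\le\sigma_0L+O(\delta\Lambda_v/(sn_*))$, summing over $O(n_*)$ detectors proves (a).

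*Updates.* By (a), a training sample has logit difference $z+O(\gamma)$. Its coefficient in the own head is therefore
$$\phi(z)-\mathbf 1\{\text{flipped}\}+O(\gamma\phi(\bar z)).$$
The rival coefficient is its negative. Counts, flips and patch noise are independent. Writing $\bar v_r=\mathbb E[\mathbf 1\{r\text{ fires on }v+\zeta\}(v+\zeta)]$, we obtain
$$\Delta w_r=\pm\frac{\eta s\pi_v}{2P}(g_v\bar v_r+e_r),\qquad \|e_r\|=O(\gamma\Phi_v).\tag{4}$$

To bound the sampling error in (4), use Bernstein's inequality in Hilbert space (Pinelis, 1994). For independent centered vectors of norm at most $b$ and total second moment at most $V$, the sum has norm above $\tau$ with probability at most $2\exp(-\tau^2/(2V+2b\tau/3))$. Drop the $O(\gamma\phi(\bar z))$ part of the coefficient and divide each sample's term by $s$. The term then has norm $O(1)$ and second moment $O(\rho+\phi(\bar z)^2)$. Each leaf supplies at least $d/(2\rho)$ samples, so their mean deviates by $O(Ld^{-1/2}(\rho+\phi(\bar z)))$, except with probability $d^{-\omega(1)}$. For $\rho=0$, the terms have norm $O(\phi(\bar z))$, and $d/2$ samples give the same bound.

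Since $\|\bar v_r\|\le2$, equation (4) maintains the first fact. Detectors in one head that fire on every $v$-patch receive identical updates. For those identified above, $\bar v_r=v$, so
$$\Delta\mu_r=\frac{\eta s\pi_v}{2P}\big(\pm g_v-\delta|g_v|+O(\gamma\Phi_v)\big).\tag{5}$$
If $\mu_r<\omega/2$, one step cannot take it above $\omega$. Otherwise $(\mu_r-\omega)_+$ changes by a fraction in $[0,1]$ of (5), and an own detector has $\Delta\mu_r=\Delta u$. This maintains the other two facts. Summing with the counts in Lemma B.1 gives (b).

For (c), it suffices that the strong rivals stay below $\omega$. Under the first condition, (5) is negative for any rival above $\omega/2$. Under the second, note that $g_v=1/2-\rho\ge1/4$ at time $0$. The first update of each strong rival therefore has $\|\Delta w_r\|\ge\sigma_0d^{0.6}$ and $\langle\Delta w_r,v\rangle\le-\|\Delta w_r\|/2$. It never fires again. ∎

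The remaining analysis of training is deterministic. Write $x^0$ for the root's value $x_v$, and $f$ for its force $g_v$.

## D SGD Phase I: The Common Feature Fits the Labels

**Lemma D.1.** Let $1/\operatorname{poly}(d)\le\rho\le1/4$, and let $t_1$ be the first time with $f\le U/k$. Then $\lambda t_1=O(L/q)$. Up to $t_1$, all times are regular, all $x_v$ increase, and $\Lambda_v\le2x_v$. Before $t_1$ we have $g_v\ge L\gamma\Phi_v$. At $t_1$,
$$0<f\le U/k,\qquad x^0=M+o(1),\qquad x_v=\Theta(\pi_vM),\qquad D_a=(1+o(1))U.$$
Also $x^0=\Omega(1)$ for $1/\lambda\le t\le t_1$.

*Proof.* Induct on the stated properties, together with $x^0\le M+1$ and $x_v\le5\pi_vM$ for nonroot $v$. These bounds give $\bar z_a=x^0+O(M/k)$. Hence
$$f+\rho=(1+o(1))\phi(x^0),\tag{6}$$
and $f>0$ forces $x^0\le M+o(1)$.

By Lemma A.1(a), the $D_a$ differ by $O(\psi(x^0)M/k)$. Since $1/k\le\delta/s$, the same lemma gives, for nonroot $v$,
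$$g_v=f+\frac{\psi(x^0)}s\big(x^0+O(\delta M)\big).\tag{7}$$
If $x^0\le1/2$, then $f\ge0.1$ by (6). Otherwise the last term of (7) is positive. In both cases $g_v\ge f/2$.

Before $t_1$ we have $f>U/k$ and $\Phi_v=O(f+\rho)$, so $g_v\ge L\gamma\Phi_v$ at every node. Lemma C.2 then gives $\Delta x_v=(1+o(1))\lambda\pi_vg_v$. This proves monotonicity, $\Lambda_v\le2x_v$, regularity and the last claim.

The force $f$ decreases in every coordinate, and its root derivative is at most $-q/2$. Thus $\Delta f\le-\lambda qf/4$, so $\lambda t=O(L/q)$ throughout the phase. Also $\lambda\sum f=(1+o(1))x^0$ and $\lambda\sum\psi(x^0)\le2\lambda\sum(f+\rho)=O(L)$. Summing (7) gives
$$x_v=(1+o(1))\pi_v\big(x^0+O(ML/s)\big),$$
which closes the induction.

One step changes $f$ by $O(\lambda(f+U))=o(f)$, so $f(t_1)>0$. Equation (6) and Lemma A.1(a) now give the values at $t_1$. ∎

**Lemma D.2.** If $\rho=0$, all polynomial times are regular, with $x_v\le2\pi_vx^0$ and $\Lambda_v\le2x_v$. Also $x^0=\Omega(1)$ for $t\ge1/\lambda$.

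*Proof.* Inductively $\bar z_a=x^0+o(1)$, so both $g_v$ and $\Phi_v$ equal $(1+o(1))\phi(x^0)$. Hence $\Delta x_v=(1+o(1))\lambda\pi_v\phi(x^0)$. This preserves both inequalities and gives the last claim. Finally, $e^{x^0}$ grows by $O(\lambda)$ per step, so $x^0=O(L)$. ∎

## E SGD Phase II: The Response Moves Down the Tree

### E.1 A stability lemma

**Lemma E.1.** Let $s\ge1$ and $p_1,\dots,p_n>0$, with $\sum_ip_i\le1/4$. Suppose $y(0)=0$ and
$$\Delta y_i=p_i\Big(-\sum_jy_j-\frac{y_i}s+b(t)+e_i(t)\Big),$$
where $|b(t)|\le\bar b$ and $|e_i(t)|\le\bar e$. Then, at all times,
$$|y_i|\le n\bar b+ns\bar e,\qquad \Big|\sum_iy_i\Big|\le\bar b+n^2\bar e.$$

*Proof.* Let $\Pi=\operatorname{diag}(p_i)$, $H=\mathbf 1\mathbf 1^\top+I/s$, and
$$G(t)=(I-\Pi H)^t\Pi=\Pi^{1/2}(I-\Pi^{1/2}H\Pi^{1/2})^t\Pi^{1/2}.$$
The eigenvalues of $\Pi^{1/2}H\Pi^{1/2}$ lie in $(0,1)$. So $G(t)$ is symmetric positive semidefinite, and $\sum_tG(t)=H^{-1}\preceq sI$. The solution is the convolution of $G$ with $b\mathbf 1+e$. It therefore suffices to prove
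$$\sum_t|G_{ij}(t)|\le s,\qquad \sum_t\mathbf 1^\top G(t)\mathbf 1\le1,\qquad \sum_t|(G(t)\mathbf 1)_i|\le n.$$
The first follows from $2|G_{ij}|\le G_{ii}+G_{jj}$. The second sum equals $n/(n+1/s)$.

For the third, let $Y$ be the solution with $b\equiv1$ and $e\equiv0$. The second bound gives $\sum_iY_i\le1$. The recursion then keeps every $Y_i$ nonnegative, so $Y_i\in[0,1]$. Its increments $(G(t)\mathbf 1)_i$ are a combination of $n$ exponentials with positive bases. By Rolle's theorem they change sign at most $n-1$ times. Hence $Y_i$ has total variation at most $n$. ∎

### E.2 The trajectory

**Lemma E.2.** Assume the hypotheses of Theorem 5.2 or 5.3. All times $t\ge t_1$ with $\theta_h\le K$ are regular. Formula (1) holds for $x_v/M$, and for $\ell=1$ it holds from $t_1$ on. Moreover, $\Lambda_{\rm root}=O(M(1+\theta_1))$, and nonroot nodes have $x_v=O(M(\theta_1+1/k))$. If $h=1$, every leaf satisfies
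$$x_v=(1+o(1))\frac M2(1-e^{-2\theta_1})+O(M/k).\tag{8}$$

*Proof.* Choose a small constant $c>0$. We maintain
$$c\pi_vM\le x_v\le2M,\qquad |D_a|\le2U,\tag{9}$$
together with regularity and, when $h=1$, the inequality $g_v\ge L\gamma\Phi_v$ at the leaves. These hold at $t_1$ by Lemma D.1 and (7).

Argue up to the first violation. A step changes $x_v$ by $O(\lambda\pi_vU)$, so (9) still holds at that time with slightly weaker constants.

By Lemma A.1(b), $g_v=O(U)$, $\Phi_v=O(q)$ and $\bar z_a=M+O(M^2/s)$. Also $\gamma q=o(U/k)$. By Lemma C.2(c), nonroot nodes have $\kappa_v=1+O(\delta)$.

**Step 1: the root stays in balance.** Nonroot coordinates move by $O(\lambda U/k)$ per step. Lemmas A.1(a) and C.2(b) give
$$\Delta f=-\lambda q\big(\kappa'f+O(U/k)\big),\qquad \kappa'\in[1/2,4].$$
Hence $|f|=O(U/k)$ throughout. It follows that
$$\Lambda_{\rm root}=O(M(1+\theta_1)),\qquad \Lambda_v=O\big(\pi_v(M+\lambda tU)\big)=O(\pi_vMk^h).$$
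These bounds and (9) preserve regularity. They also give the stated bound on nonroot nodes, since $x_v=O(\Lambda_v)$.

**Step 2: nodes of one level stay together.** Let $x^i(a)$ be the value at the level-$i$ ancestor of leaf $a$. Let $A_i$ average a function over leaves with the same level-$i$ ancestor. For $i\ge1$,
$$\Delta x^i=\lambda k^{-i}\Big(A_iD-\frac qsx^i+O(\delta U)\Big).\tag{10}$$
Let $S$ be the largest oscillation (maximum minus minimum over leaves) of any $x^i$ since $t_1$. Write $D=q(W-\sum_ix^i)$. Applying Lemma A.1(b) on the segment between two path vectors shows that $W$ has oscillation $O(M^2S/s)$.

For $1\le j\le h$, put $B_j=A_j-A_{j-1}$. Then $B_jx^i=0$ for $i<j$, and $B_jA_i=B_j$ for $i\ge j$. Apply $B_j$ to (10) and evaluate at any leaf. The vector $(B_jx^i)_{i\ge j}$, minus its value at $t_1$, satisfies Lemma E.1 with
$$p_i=\lambda qk^{-i},\qquad \bar b=O(M^2S/s),\qquad \bar e=O(\delta M/s).$$
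Here the values at $t_1$, which are $O(M/k)=O(\delta M/s)$, are absorbed into $\bar e$.

Sum over $j$. The lemma's first bound gives $S=O(M^2S/s+\delta M)$, so $S=O(\delta M)$. Its second bound shows that $D$ has oscillation
$$O\big(q(\bar b+\bar e)\big)=O(\delta M^2U)=o(U).$$

**Step 3: the equations for the levels.** Step 1 and Lemma A.1(b) show that the mean of $D$ is $qx^0/s+o(U)$. By Step 2, every $D_a$ has this value. Let $\bar x^i$ be the mean at level $i$. For every $v$ at level $i\ge1$, we obtain
$$x_v=\bar x^i+o(M),\qquad g_v=\frac qs\big(x^0-\bar x^i+o(M)\big),\qquad \Delta x_v=\Delta\theta_i\big(x^0-\bar x^i+o(M)\big).\tag{11}$$
We also have $\sum_{i=0}^h\bar x^i=M+o(M)$.

**Step 4: solving the equations.** Fix a time with $\theta_\ell\ge k^{-1/2}$, and put $Q=M-\sum_{j\ge\ell}\bar x^j$. We claim that
$$\bar x^i=Q/\ell+o(M)\qquad(0\le i<\ell).\tag{12}$$
For $\ell=1$, this is the sum constraint.

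For $\ell\ge2$, consider the preceding window of length $k^{1/4}$ in $\theta_{\ell-1}$. It lies after $t_1$. Within it, levels $j\ge\ell$ move by only $O(Mk^{-3/4})$. So $y_i=\bar x^i-Q/\ell$, for $1\le i<\ell$, satisfies
$$\Delta y_i=\Delta\theta_i\Big(-\sum_jy_j-y_i+o(M)\Big).$$
By Lemma E.1 with $s=1$, the error term contributes $o(M)$. By the symmetrization in its proof, the initial value contributes $O(Mk^{h/2}e^{-k^{1/4}})=o(M)$. The sum constraint covers $i=0$, proving (12).

By (11) and Lemma D.1, $\bar x^j=O(M(\theta_j+k^{-j}))$ for $j\ge1$. Thus levels $j>\ell$ are $o(M)$ while $\theta_\ell\le k^{1/2}$, and level $\ell$ is $o(M)$ while $\theta_\ell\le k^{-1/2}$. Between these times, (11) and (12) give
$$\Delta\bar x^\ell=\Delta\theta_\ell\Big(\frac M\ell-\Big(1+\frac1\ell\Big)\bar x^\ell+o(M)\Big).$$
This contracting recursion has solution $M(1-E_\ell)/(\ell+1)+o(M)$. Together with (12), it proves (1). For $\theta_1\le k^{-1/2}$, all nonroot levels are $o(M)$, which agrees with (1) for $\ell=1$.

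**Step 5: closing the induction.** We have shown that $x_v\le(1+o(1))M$, that $|D_a|\le(1+o(1))U$, and that $x^0\ge M/(h+1)-o(M)$. By (11), any nonroot $x_v$ below $M/(2h+2)$ increases. So (9) is not violated.

When $h=1$, equations (1) and (11) give $g_v=(e^{-2\theta_1}+o(1))U=\Omega(U)$ at every leaf. This preserves the additional condition. Summing $\Delta x_v=(1+o(1))Me^{-2\theta_1}\Delta\theta_1$ from $t_1$ proves (8), since $x_v(t_1)=O(M/k)$ and $\theta_1(t_1)=O(1/k)$. ∎

## F Model Error After Training

The statements about responses follow from Lemmas C.2(a) and E.2, because $t_1\le L^2/(\lambda q)$.

For $T\ge1/\lambda$, both roots have $x^0=\Omega(1)$ and every $x_v$ is nonnegative. Easy samples are therefore classified correctly with probability $1-o(1)$.

Consider a level-$\ell$ hard sample with path $v_0,\dots,v_h$ and opposite root $v'$. With probability $1-o(1)$, it has $(1+o(1))s^\dagger$ distractor patches. Suppose that $\alpha=1$ or $\Lambda_{v'}=O(x_{v'})$. Lemmas C.1 and C.2(a) then give
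$$F_y-F_{-y}=(1+o(1))\sum_{i\ge\ell}x_{v_i}-(1+o(1))\,\varepsilon x_{v'}.\tag{13}$$
Here we used $\delta/\alpha\le1/L$. We also used $\varepsilon\ge1/\operatorname{polylog}d$ to absorb all errors of size $d^{-\Omega(1)}$. Note that $\varepsilon k\ge s^\dagger L$, so $L/k=o(\varepsilon)$.

**Proof of Theorem 5.1.** With probability $1-o(1)$, no label in the run is flipped. By Lemma D.2, equation (13) applies. Its first term is $O(L/k)=o(\varepsilon)$, so it is negative. ∎

**Proof of Theorem 5.2.** Lemmas D.1 and E.2 give $\Lambda_{v'}=O(x_{v'})$, so (13) applies. For $T\le L^2/(\lambda q)=o(T^*)$, its first term is $O(M/k)=o(\varepsilon)$, and the sample is misclassified.

At later times, (1) and (8) give
$$F_y-F_{-y}=x_{v'}\big[(1+o(1))\tanh\theta-(1+o(1))\varepsilon\big].$$
Since $\operatorname{artanh}\varepsilon$ is bounded, $\tanh\theta\le(1-\Omega(1))\varepsilon$ when $T\le(1-\chi)T^*$. Likewise, $\tanh\theta\ge(1+\Omega(1))\varepsilon$ when $T\ge(1+\chi)T^*$. This determines the sign in both cases. ∎

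**Proof of Theorem 5.3.** Since $\alpha=1$, equation (13) applies. For $\theta_\ell\le k^{-1/2}$, its first term is $o(x_{v'})$, so the sample is misclassified. For $\theta_\ell\ge k^{1/2}$, formula (1) for a later level gives $x_{v_\ell}=(1+o(1))x_{v'}$, so the sample is classified correctly.

Between these times, (1) gives
$$\frac{\sum_{i\ge\ell}x_{v_i}}{x_{v'}}=\frac{\ell(1-E_\ell)}{\ell+E_\ell}+o(1).$$
The main term increases strictly with $\theta_\ell$ and equals $\varepsilon$ exactly at $\theta_\ell^*$. ∎
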